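# Masking a Single Binary State Makes the Secrecy Capacity of the Wiretap Channel Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the doubly-secret model of integrated sensing and communication, in which both a message and information about an i.i.d. channel state must be hidden from an eavesdropper. We prove that no algorithm, given a finite memoryless channel, approximates its capacity to within any fixed number of bits. This holds even when the state is a single bit that affects only the eavesdropper's output. It holds for every secret that is not independent of this bit, with or without state information at the encoder, and without any distortion constraint. The input and output alphabets are finite but not bounded in advance. Without the masking requirement, the capacity of every binary-state channel is within one bit of a single-letter formula.

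## I. Introduction

A waveform used for both sensing and communication exposes two things to an eavesdropper: the data and the environment. Ahmadipour, Wigger and Shamai [1] model this by a state-dependent wiretap channel on which the message and a possibly noisy version of the state must both stay secret. They give a single-letter achievable region and no converse. The natural question is whether their region, or some refinement of it, is the capacity region.

Each secrecy requirement is well understood on its own. Message secrecy without states was solved by Csiszár and Körner [2], and inner bounds with states are given in [3], [4]. State masking was solved by Merhav and Shamai [5], and masking from a separate eavesdropper is studied in [6]. A single-letter formula also exists when the eavesdropper's whole output must look i.i.d. [7]. See [8] for a survey.

Uncomputability is known for channels with memory [9], for network coding [10], and for Gaussian relay networks [11]. The last paper also reviews recent results of Peng and others on relay and interference channels. Closest in method is the result on quantum capacity in [12], which starts, as we do, from the subgroup tests of [13], [14].

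In this paper we show that the capacity of the model in [1] cannot be approximated by any algorithm, so that no computable single-letter formula describes it. Masking is the sole cause. Our state is binary, its entropy may be arbitrarily small, the legitimate channel does not depend on it, and the encoder need not know it. If the encoder does not know it and masking is dropped, what remains is the ordinary wiretap channel of [2].

The proof builds a channel on which a good input must look fully random to the receiver and redundant to the eavesdropper. Under masking, a sharp entropy inequality forces every nearly optimal code to send almost all of certain input bits exactly twice. The pairing of these bits then yields a finite action of a free group that nearly passes a prescribed test.

We borrow several tools: coset coding [15], universal hashing [16], derivatives of erasure entropies [17], conditioning on a few revealed coordinates [18], and the Fourier argument for dictatorships of Kalai [19] and of Friedgut, Kalai and Naor [20].

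## II. System Model and Main Result

The model of [1] has the following elements. All alphabets are finite and logarithms are binary.

- The states $S_i$ are i.i.d. The secret $\Xi^n$ is the output of a memoryless channel $P_{\Xi|S}$ with input $S^n$. The noise of this channel is independent of everything else.
- A memoryless channel $P_{YZ|XS}$ delivers $Y^n$ to the receiver and $Z^n$ to the eavesdropper.
- A stochastic encoder maps $S^n$ and an independent uniform message $M$ of rate $R_M$ to $X^n$.
- The receiver forms estimates $\hat M$ and $\hat S^n$ from $Y^n$.

**Definition 1.** A rate is *securely achievable* if some sequence of codes of that rate satisfies
$$\Pr[\hat M\ne M]\to0,\qquad I(M,\Xi^n;Z^n)\to0 .$$
The capacity $C$ is the supremum of these rates. For a distortion measure $d_{\rm R}$, the capacity $C(D)$ is defined by also requiring $\limsup \frac1n\sum_i\mathbb E\,d_{\rm R}(S_i,\hat S_i)\le D$.

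**Theorem 1.** There is an algorithm that takes a Turing machine and an integer $b\ge1$, and outputs a rational number $R_0$ and a finite channel $P_{Y|X}P_{Z|XS}$ with rational entries and state alphabet $\{0,1\}$. For every law of $(S,\Xi)$ with $I(S;\Xi)>0$, the following hold.

(a) If the machine halts, every rate below $R_0+b$ is securely achievable by encoders that do not use $S^n$.

(b) If it does not halt, no rate above $R_0$ is securely achievable. This remains true if secrecy is relaxed to $I(M;Z^n)+I(\Xi^n;Z^n)=o(n)$.

For the corollaries, fix any law with $S$ binary and $I(S;\Xi)>0$, for example a fair bit with $\Xi=S$.

**Corollary 2 (No Approximation).** No algorithm approximates $C$ to within a fixed number of bits on all finite channels with rational entries. The same holds for $C(D)$, for any fixed $d_{\rm R}$ and any $D\ge\mathbb E\min_{\hat s}d_{\rm R}(S,\hat s)$.

Indeed, such an algorithm would decide halting once $b$ is large. For $C(D)$, we show in Section III-B that $S^n$ can be delivered exactly in case (a), at a cost of one bit per channel use.

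**Corollary 3 (No Formula).** If a function of the channel is the limit of a uniformly computable decreasing sequence of rationals, then its distance from $C$ is unbounded.

Otherwise, non-halting could be certified in finite time. The corollary covers every maximum of a computable continuous function over pmfs on alphabets of computable size, under finitely many non-strict inequalities between such functions. In particular it covers the rate in [1, Theorem 1], and each fixed multi-letter extension of it, with any computable bound on the auxiliary alphabets.

**Remark 1.** The assumption $I(S;\Xi)>0$ cannot be dropped. For a constant $\Xi$ and any channel,
$$|C-C_0|\le H(S),\qquad C_0=\max_{P_{VX|S}}\,[I(V;Y|S)-I(V;Z|S)].$$
The lower bound follows from [3], [4] with the auxiliary variable $(V,S)$. For the upper bound, note that $I(M;Y^n)\le I(M;Y^n|S^n)$ and $I(M;Z^n)\ge I(M;Z^n|S^n)-nH(S)$, and apply the converse of [2] for each value of $S^n$.

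### A. The Channel

Let $\mathbf F_r$ be the free group on $r$ generators. We use the following result of Bowen, Chapman, Lubotzky and Vidick [13, Theorems 7.3 and 7.4], which rests on [14]. It is also stated as [12, Proposition 2].

**Proposition 4.** From a Turing machine one can compute $r$, a finite set $\mathcal W\subset\mathbf F_r$, a family $\mathcal A$ of subsets of $\mathcal W$, and a rational $\lambda\in(0,1]$ with the following property. Call a point $i$ of a finite $\mathbf F_r$-set *accepted* if $\{u\in\mathcal W:ui=i\}\in\mathcal A$. If the machine halts, some nonempty finite $\mathbf F_r$-set has all its points accepted. Otherwise, in every such set at least a fraction $\lambda$ of the points are not accepted.

The original statement draws a random challenge from a finite list. The form above follows by requiring all challenges of positive probability to be passed.

*Tiles and labels.* Let $\Omega\supseteq\mathcal W$ be the ball of some radius $\rho\ge2$ in $\mathbf F_r$, let $K=2r$, and let $d$ be a large integer. A *tile* is a map $\theta:\Omega\to[d]\times[|\Omega|]$ such that
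$$\{u\in\mathcal W:\theta(u)=\theta(1)\}\in\mathcal A .$$
Its *name* is the first component of $\theta(1)$. If there is no tile, the machine does not halt (see Section III-A), and we output a channel with constant outputs and $R_0=0$.

A tile has $K$ *ports*: an outgoing and an incoming port for each generator $s$. With $\Omega_s=\{u\in\Omega:us\in\Omega\}$, their *labels* are, respectively,
$$\big(s,(\theta(us))_{u\in\Omega_s},+\big)\qquad\text{and}\qquad\big(s,(\theta(u))_{u\in\Omega_s},-\big).$$
The *opposite* $\bar a$ of a label $a$ is obtained by reversing its sign. Every label determines $\theta(1)$, and hence the name of its tile. For large $d$, there are at most $d^{2|\Omega|}$ tiles and at most $d^{2|\Omega|}$ labels, opposites included.

*Patterns.* The next lemma is proved in Appendix A.

**Lemma 5.** Fix $\varepsilon>0$. For all large $d$ there are vectors $\chi_a\in\{\pm1\}^d$, with $\chi_{\bar a}=-\chi_a$, such that:

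- **(P1)** $|\sum_j\chi_a(j)|\le\varepsilon d$, and $|\langle\chi_a,\chi_{a'}\rangle|\le\varepsilon^2d/2$ for $a'\notin\{a,\bar a\}$.
- **(P2)** For each partial injection $f$ from $[d]$ to $[d]$, there is a set of at most $\sqrt d$ labels that contains $a$ or $a'$ whenever $a'\ne\bar a$ and $\sum_{j\in\operatorname{dom}f}\chi_a(j)\chi_{a'}(f(j))<-\varepsilon d$.

Moreover, for $\sqrt d\ge4/\varepsilon^2$, (P1) implies:

- **(P3)** For each $v\in[-1,1]^d$, at most $\sqrt d$ labels satisfy $|\langle\chi_a,v\rangle|>\varepsilon d$.

*Channel law.* Put $m=Kd$, and give each port $d$ of the coordinates in $[m]$. Let $L(\theta)\subset[m]$ consist of the coordinates where the pattern of the port's label equals $+1$. Identify $\{0,1\}^m$ with the field of order $2^m$.

The input is $X=(\theta,T,F)$, where $\theta$ is a tile and $T,F\in\{0,1\}^m$. The outputs are
$$Y=\big(\theta,\;T_{L(\theta)},\;A,\;AT+F\big),\qquad Z=(Z',G,\tilde U).$$
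They use the following independent sources of randomness.

- $A$ is a uniform field element.
- $Z'$ is $T$ with each bit erased independently with probability $1/2$.
- $G$ is a fair bit. If $G=S$, then $\tilde U$ is the name of $\theta$. Otherwise $\tilde U$ is drawn uniformly from $[d]$.

*Parameters.* Set $\alpha=\lambda/(40K|\Omega|^2)$ and $\kappa=\alpha/32$. A rational $\varepsilon<\kappa/2$, computable from the data of Proposition 4, is fixed at the end of Section III. We then take $d$ so large that the counts above hold, and
$$\varepsilon m\ge\max\{b,\,2|\Omega|\log d\},\qquad \sqrt d\ge 4K/\varepsilon^2,$$
$$4\,(2+2\alpha K|\Omega|\log d)\le17\alpha K|\Omega|\log(\sqrt d/K).\tag{1}$$
Such a $d$, with patterns satisfying (P1) and (P2), is found by exhaustive search. Finally, $R_0=(9/8-\varepsilon)m$.

## III. Proof of Theorem 1

Throughout, $N=nm$, and a channel use is called a *letter*. Sections III-A and III-B prove part (a). Section III-C proves part (b).

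### A. Code Construction

Suppose the machine halts. Take an $\mathbf F_r$-set of size $n_0$ with all points accepted, and identify the letters with disjoint copies of it. We assume $n_0$ divides $n$. Otherwise the few remaining letters carry $T=F=0$ and tiles with independent uniform names.

Color the letters greedily with $|\Omega|$ colors, so that $i$ and $ui$ have different colors whenever $u\in\Omega$ and $ui\ne i$. The encoder privately draws i.i.d. uniform names $U_i\in[d]$ and sets
$$\theta_i(u)=\big(U_{ui},\ \mathrm{color}(ui)\big).$$
Then $\theta_i(u)=\theta_i(1)$ exactly when $ui=i$, so $\theta_i$ is a tile. Since $\theta_i(us)=\theta_{si}(u)$, the outgoing $s$-port of $i$ and the incoming $s$-port of $si$ have opposite labels.

These two ports will carry the same $d$ bits of $T$. This leaves a vector $V$ of $N/2$ free bits, and the eavesdropper misses each of them independently with probability $1/4$.

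Fix $\delta>0$ and put $\ell=\lfloor(1/8-\delta)N\rfloor$. A random choice gives a binary $\ell\times N/2$ matrix $\mathsf H$ of rank $\ell$ whose columns at the missed positions also have rank $\ell$, except with exponentially small probability.

### B. Encoding and Decoding

The encoder sends $N$ message bits as $F^n$. It sends $\ell$ further bits $M'$ by drawing $V$ uniformly subject to $\mathsf HV=M'$.

Opposite labels have complementary patterns, so the receiver sees every bit of $V$. It therefore knows all of $T$ and recovers $M'$. It then recovers $F^n$ from the values $AT+F$. No errors occur.

The pair $(G^n,\tilde U^n)$ is uniform and independent of $(M,S^n,Z'^n)$. Whenever the missed columns have rank $\ell$, the unerased bits are independent of $(M,S^n)$. Hence $I(M,\Xi^n;Z^n)\to0$. All rates below $9m/8\ge R_0+b$ are thus securely achievable, which proves (a).

The argument does not need $M'$ to be uniform. An encoder that knows $S^n$ can therefore use $n$ bits of $M'$ to send it, as claimed after Corollary 2.

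### C. Analysis of Arbitrary Codes

Suppose that reliable codes of rate $R_M>R_0$ satisfy the relaxed secrecy condition in (b). We construct a finite $\mathbf F_r$-set in which the fraction of points not accepted is below $\lambda$. By Proposition 4, the machine then halts.

From now on, $T\in\{0,1\}^N$ and $Z'$ refer to the whole block, and $T^{(i)}$ is the part of $T$ in letter $i$. Let $\Lambda=\theta^n$, and let $U_i$ be the name of $\theta_i$. The tiles determine a sign $\chi_j$ for each $j\in[N]$, and the set $L=\{j:\chi_j=+1\}$. We have
$$H(\Lambda)\le\varepsilon N,\qquad \big||L|-N/2\big|\le\varepsilon N/2 .$$
Write $Z'=(B,T_B)$, where $B$ is the set of unerased coordinates.

Constants in $O(\cdot)$ and exponents $c>0$ are absolute. Terms $o(\cdot)$ refer to $n\to\infty$ for the fixed channel. We use the bound $h(x)\le2\sqrt x$ on the binary entropy function.

#### 1) Masking forces random names

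Call a random variable *public* if it is generated from $Z'$ and fresh randomness. We claim that every public $\Gamma$ satisfies
$$H(\tilde U^n|\Gamma)\ge H(\tilde U^n|Z')\ge n\log d-o(n).\tag{2}$$

Let $P_i^s$ be the law of $Z^n$ given $S_i=s$. Given $\Xi_i$, the law of $Z^n$ is a mixture of $P_i^0$ and $P_i^1$. Its weights vary with $\Xi_i$, because $I(S;\Xi)>0$. Since $\sum_iI(\Xi_i;Z^n)\le I(\Xi^n;Z^n)=o(n)$, Pinsker's inequality gives $\sum_i\|P_i^0-P_i^1\|_1=o(n)$.

Under $P_i^{1-g}$ and given $G_i=g$, the variable $\tilde U_i$ is uniform and independent of $Z'$ and of the other $\tilde U_{i'}$. The true law given $G_i=g$ is within $2\|P_i^0-P_i^1\|_1$ of this law. Continuity of conditional entropy and the chain rule give (2).

Two consequences follow.

- **(N1)** If a public variable assigns to each letter a list of at most $l$ names, the expected number of letters with $U_i$ on their list is at most $2nl/d+o(n)$.
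- **(N2)** If a public variable defines a graph on $[n]$ with degrees at most a constant $\Delta$, the expected number of edges whose ends have equal names is at most $2n\Delta/d+o(n)$.

To see this, apply Marton's transport inequality [21] to (2). It couples $\tilde U^n$ with a uniform sequence independent of $\Gamma$, with $o(n)$ expected disagreements. This gives the bounds $nl/d+o(n)$ and $n\Delta/(2d)+o(n)$ for $\tilde U^n$. Next, $\tilde U_i=U_i$ on the set $\{i:G_i=S_i\}$, which is uniformly random and independent of $(U^n,\Gamma)$. Passing to $U^n$ therefore costs factors of 2 and 4.

#### 2) A bound on the rate

Consider one letter, with $(T,F)$ having any law $p$, and put $O=AT+F$. Two distinct inputs give the same $O$ with probability at most $2^{-m}$. Two applications of Jensen's inequality give
$$H(O|A)\ge-\mathbb E\log\big(p(T,F)+2^{-m}\big)\ge-\mathbb E\log\big(p(T)+2^{-m}\big)\ge H(T)-1 .$$
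Apply this to letter $i$, conditionally on $(M,A^{i-1},O^{i-1},T^{(i+1)},\dots,T^{(n)})$. The sum over $i$ telescopes to
$$H(O^n|A^n,M)\ge H(T|M)-n .$$
Consequently,
$$I(M;Y^n)\le H(\Lambda)+H(T_L|\Lambda)+N-H(T|M)+n .$$
Also $H(T|M)\ge H(T_B|B)-I(M;Z')$, and $I(M;Z')=o(n)$. Fano's inequality now gives, for large $n$,
$$H(T_L|\Lambda)-H(T_B|B)\ge(1/8-3\varepsilon)N.\tag{3}$$

#### 3) A sharp entropy inequality

Given $\Lambda$, let $B_{x,y}$ contain each coordinate of $L$ with probability $x$ and each other coordinate with probability $y$. These choices are independent of each other and of $T$. Define the entropy deficit
$$\varphi(x,y)=\frac2N\Big(\mathbb E|B_{x,y}|-H(T_{B_{x,y}}\mid\Lambda,B_{x,y})\Big).$$
Let $\beta_j^\Lambda$ be one minus the entropy of the posterior law of $T_j$, given $\Lambda$ and the revealed coordinates other than $j$. Then
$$\partial_x\varphi=\frac2N\,\mathbb E\sum_{j\in L}\beta_j^\Lambda,\qquad \partial_y\varphi=\frac2N\,\mathbb E\sum_{j\notin L}\beta_j^\Lambda .\tag{4}$$
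Both derivatives lie in $[0,1+\varepsilon]$ and are nondecreasing in $x$ and in $y$. By (3),
$$\varphi(\tfrac12,\tfrac12)-\varphi(1,0)\ge\tfrac14-7\varepsilon.\tag{5}$$

We first show that masking makes the two derivatives nearly equal on the diagonal. With $e(t)=(\partial_y\varphi-\partial_x\varphi)(t,t)$, we claim that
$$\int_0^{1/2}|e(t)|\,dt=O(\varepsilon^{1/4}).\tag{6}$$
On the diagonal, define $\beta_j$ like $\beta_j^\Lambda$ but without conditioning on $\Lambda$. The derivative of $I(\Lambda;T_{B_{t,t}}|B_{t,t})$ in $t$ is
$$\sum_j I\big(\Lambda;T_j\mid B_{t,t}\setminus\{j\},\,T_{B_{t,t}\setminus\{j\}}\big),$$
and its integral is at most $\varepsilon N$. Pinsker's inequality and the bound $|h(p)-h(p')|\le2\sqrt{|p-p'|}$ then give
$$\int_0^{1/2}\sum_j\mathbb E|\beta_j-\beta_j^\Lambda|\,dt=O(\varepsilon^{1/4})N .$$

For $t\le1/2$ we can obtain $B_{t,t}$ by thinning $B$, so the vector $\beta$ is public. By (P3), every port of letter $i$ has $|\sum_j\chi_j\beta_j|\le\varepsilon d$, unless $U_i$ is on a public list of at most $K\sqrt d$ names. By (N1), $|\mathbb E\sum_{j\in[N]}\chi_j\beta_j|\le2\varepsilon N$ for large $n$. This proves (6).

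Now put $\psi(t)=\varphi(t,t)$ and $\varphi_0=\varphi(1,0)\ge0$. Convexity in $x$ gives
$$(1-t)\,\partial_x\varphi(t,t)\le\varphi(1,t)-\psi(t)\le\varphi_0+t+\varepsilon-\psi(t).$$
Since $\psi'(t)=2\partial_x\varphi(t,t)+e(t)$, the function
$$\gamma(t)=\frac{\psi(t)-t^2-\varphi_0}{(1-t)^2}$$
satisfies $\gamma'\le16\varepsilon+4|e|$ on $[0,1/2]$. But $\gamma(0)=-\varphi_0\le0$, and $\gamma(1/2)\ge-28\varepsilon$ by (5). Hence $\varphi_0$ and $|\psi(t)-t^2|$ are $O(\varepsilon^{1/4})$, uniformly on this interval.

The nondecreasing function $2\partial_x\varphi(t,t)$ therefore has integral $t^2+O(\varepsilon^{1/4})$ over $[0,t]$. Averaging it over $[t-\varepsilon^{1/8},t]$ gives $\partial_x\varphi(t,t)\ge t-O(\varepsilon^{1/8})$; for $t<\varepsilon^{1/8}$ this bound is trivial. Using convexity once more, we find some $\eta=O(\varepsilon^{1/8})$, with $\eta\ge\varepsilon$, such that
$$\varphi(1,0)\le\eta,\qquad\varphi(t,t)\le t^2+\eta,\qquad\varphi(x,t)\ge xt-\eta\tag{7}$$
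for all $t\le1/2$ and $t\le x\le1$.

#### 4) A public matching

Regard the bits of $T$ as signs. A *signed matching* is a set of disjoint pairs of coordinates, each with a sign. A pair $\{j,j'\}$ is *true* if its sign equals $T_jT_{j'}$, and *false* otherwise.

The repetition in Section III-A, with uniform free bits, gives $\varphi(x,y)=xy$. The following lemma, proved in Appendix B, says that (7) forces such repetition.

**Lemma 6.** Suppose that $H(\Lambda)\le\eta N$, that $||L|-N/2|\le\eta N$, and that (7) holds. Then one can generate, from $(T,\Lambda)$ and fresh randomness, a signed matching $Q$ with only true pairs, such that $H(Q)$ and the expected number of unmatched coordinates are $O(\eta^c)N$.

Draw $Q'$ from the conditional law of $Q$ given $Z'$. Then $Q'$ is public, and $(Q',Z')$ has the same law as $(Q,Z')$. In particular, no false pair of $Q'$ lies inside $B$.

If there are $f$ false pairs, a uniformly random set contains none of them with probability $(3/4)^f$. Since $B$ is independent of $T$,
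$$\log(4/3)\,\mathbb Ef\le I(B;T,Q')\le H(Q')=O(\eta^c)N .$$
The submatching $Q''$ of true pairs thus has entropy $O(\eta^{c/2})N$.

Each pair of $Q''$ inside $L$ removes one bit from the trivial bound $\mathbb E|L|$ on $H(T_L|\Lambda,Q'')$. So the expected number of such pairs is at most $N\varphi(1,0)/2+H(Q'')$. Counting coordinates also gives
$$2\,\#\{\text{pairs in }L^c\}\le2\,\#\{\text{pairs in }L\}+|L^c|-|L|+\#\{\text{unmatched}\}.$$

Call $j$ *split* if $Q'$ matches it to some $j'$ with $\chi_{j'}=-\chi_j$. We have shown, with a smaller $c$, that
$$\mathbb E\,\#\{j:j\text{ is not split}\}=O(\varepsilon^c)N.\tag{8}$$

#### 5) Ports meet opposite labels

A port $P$ is *linked* to a port $P'$ if $Q'$ matches at least $\kappa d$ coordinates of $P$ into $P'$. This relation is symmetric and public, and each port has at most $1/\kappa$ links. A port is *clean* if at most $\kappa d/4$ of its coordinates are not split. By (8), the expected fraction of ports that are not clean is $O(\varepsilon^c)/\kappa$.

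*Clean ports without a link.* Let $f_0$ be the expected fraction of letters that have such a port. We show that the names of these letters can be guessed from a small sample of labels.

Sample each port independently with probability $\alpha$. Let $\Sigma$ consist of $Q'$, the sample, and the labels of the sampled ports. For a coordinate $j$ with partner $j'$, put $v_j=-\chi_{j'}$ if the port of $j'$ is sampled. In all other cases put $v_j=0$. The vector $v$ is a function of $\Sigma$.

Let $P$ be clean and without a link. Over the choice of the sample, $\sum_{j\in P}\chi_jv_j$ has mean at least $\alpha d/2$ and variance at most $\alpha\kappa d^2$. By Chebyshev's inequality, it is at least $\alpha d/4>\varepsilon d$ with probability at least $1-16\kappa/\alpha=1/2$.

By (P3), $\Sigma$ therefore assigns to each letter a list of at most $K\sqrt d$ names that contains $U_i$ with average probability at least $f_0/2$. The list contains $\tilde U_i$ with average probability at least $f_0/4$. Fano's inequality for lists gives
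$$H(\tilde U^n|\Sigma)\le n\Big(1+\log d-\frac{f_0}4\log\frac{\sqrt d}K\Big).$$
On the other hand, the sampled labels carry at most $2\alpha nK|\Omega|\log d$ bits, so (2) gives
$$H(\tilde U^n|\Sigma)\ge n\log d-o(n)-2\alpha nK|\Omega|\log d .$$
By (1), $f_0\le17\alpha K|\Omega|$ for large $n$.

*Clean ports with a link.* Each ordered linked pair $(P,P')$ defines a public partial injection from $[d]$ to $[d]$. Take the set of labels that (P2) assigns to it, and put their names on the lists of both letters involved. Each list has at most $2K\sqrt d/\kappa$ names. By (N1), the expected fraction of letters whose name is on their list is at most $4K/(\kappa\sqrt d)+o(1)$.

If $P$ is clean, the sum in (P2) for the labels of $P$ and $P'$ is at most $-\kappa d/2<-\varepsilon d$. So these labels are opposite, unless one of the two letters has its name on its list.

#### 6) The group action

Join two distinct letters if they have linked ports. This gives a public graph with degrees at most $K/\kappa$. Call a letter *regular* if both of the following hold:

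- each of its ports is linked to a port with the opposite label;
- no other letter within distance $\rho$ has the same name.

Combine Step 5 with (N2), applied to the $\rho$-th power of the graph. The expected fraction of irregular letters is at most
$$17\alpha K|\Omega|+C_1\varepsilon^c+o(1),$$
where $C_1$ is computable from $K$, $\kappa$ and $\rho$, and does not depend on $d$. We fix $\varepsilon$ so that $|\Omega|C_1\varepsilon^c<\lambda/2$. For large $n$, some realization then has fewer than $\lambda n/|\Omega|$ irregular letters. Fix this realization.

For a regular letter $i$ and a generator $s$, choose a port that is linked to the outgoing $s$-port of $i$ and has the opposite label. Let $si$ be the letter containing it. Then
$$\theta_i(us)=\theta_{si}(u),\qquad u\in\Omega_s.\tag{9}$$
If $si=si'$ for regular $i$ and $i'$, these two letters have the same name and are at distance at most 2, so $i=i'$. Each generator therefore extends to a permutation of $[n]$. This defines an action of $\mathbf F_r$.

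For all but fewer than $\lambda n$ letters $i$, every letter of $\Omega i$ is regular. Take such an $i$ and any $u\in\Omega$. Applying (9) along the reduced word $u$ shows that $\theta_i(u)=\theta_{ui}(1)$, and that $ui$ is within distance $\rho$ of $i$. Because $i$ is regular, $\theta_i(u)=\theta_i(1)$ holds exactly when $ui=i$. Since $\theta_i$ is a tile, $i$ is accepted. This proves (b). ∎

## IV. Conclusions and Discussion

The doubly-secret problem of [1] has no computable solution over general finite alphabets, even up to a fixed number of bits. Hiding one binary state from the eavesdropper is enough to cause this. The usual converse conditions on a mixture of the receiver's and the eavesdropper's outputs, whereas masking constrains the input only given the eavesdropper's outputs. The codes above exploit this difference: the receiver's view of one letter reveals the names of other letters, and the eavesdropper's view does not.

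The theorem concerns a family of channels whose input and output alphabets grow. It does not exhibit a single channel with a noncomputable capacity, and it does not settle the Gaussian example of [1].

## Appendix A: Proof of Lemma 5

Draw one uniform pattern independently for each class $\{a,\bar a\}$. There are polynomially many labels in $d$, so Hoeffding's inequality gives (P1) with probability tending to one.

For fixed $f$ and $a'\ne\bar a$, the sum in (P2) has nonnegative mean. By the bounded-differences inequality, it is below $-\varepsilon d$ with probability at most $e^{-\varepsilon^2d/8}$. Call such a pair $(a,a')$ *violating*. Pairs that involve disjoint sets of classes are independent. With $k=\lfloor\sqrt d/4\rfloor$, the probability that some $f$ has $k$ such disjoint violating pairs is at most
$$(d+1)^d\,d^{4|\Omega|k}\,e^{-k\varepsilon^2d/8}\to0 .$$
Outside this event, take a maximal disjoint family of violating pairs. The labels in its classes form the set required by (P2).

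For (P3), suppose $l\ge1$ labels have $\langle\chi_a,v\rangle>\varepsilon d$. No two of them are opposite. Cauchy–Schwarz and (P1) give $(l\varepsilon d)^2<d\,(ld+l^2\varepsilon^2d/2)$, so $l<2/\varepsilon^2$. Including the opposite labels doubles the count. ∎

## Appendix B: Proof of Lemma 6

A *$p$-random* subset contains each element independently with probability $p$. We begin with a variant of the dictatorship theorems in [19], [20].

**Lemma 7.** Let $k\ge3$ and $p=1/k$. Assign each element of a nonempty finite set $L$ independently and uniformly to one of $E_1,\dots,E_k$. For $g:2^L\to[-1,1]$, put
$$\nu=\mathbb E\Big(1-\sum_ag(E_a)\Big)^2+\mathbb E\big(g(E_1)-g(E_1)^2\big)^2 .$$
Then some $i\in L$ satisfies $\mathbb E\,(g(E_1)-\mathbf 1[i\in E_1])^2=O(k^3\sqrt\nu)$.

*Proof.* We may assume that $k^3\sqrt\nu$ is below a small absolute constant. In the $p$-biased Fourier basis, the first term of $\nu$ equals
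$$(1-k\hat g(\emptyset))^2+k\sum_{J\ne\emptyset}\hat g(J)^2\Big(1+(k-1)\big(\tfrac{-1}{k-1}\big)^{|J|}\Big).$$
For $|J|\ge2$, the coefficient of $\hat g(J)^2$ is at least one. So some function $f(E)=p+\sum_ic_i(\mathbf 1[i\in E]-p)$ satisfies $\|g-f\|_2^2\le\nu$. It follows that $\|f^2-f\|_1\le5\sqrt\nu$.

A polynomial $P$ of degree two satisfies $\|P\|_4\le3\sqrt k\,\|P\|_2$ [22, Theorem 10.21]. By Hölder's inequality, $\|P\|_2\le9k\|P\|_1$. The mean and the degree-two coefficients of $f^2-f$ now give
$$\Big|\sum_ic_i^2-1\Big|=O(k\sqrt\nu),\qquad\sum_{i\ne i'}c_i^2c_{i'}^2=O(k^4\nu).$$
Hence some $c_i^2$ is at least $1-O(k\sqrt\nu)$. So $f$ is within squared distance $O(\sqrt\nu)$ of either $\mathbf 1[i\in E]$ or $2p-\mathbf 1[i\in E]$. The second case would give $\|f^2-f\|_1\ge4p/9-O(\nu^{1/4})$, which is impossible. ∎

We turn to Lemma 6. We may assume that $\eta$ is small, since otherwise the empty matching suffices. Put
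$$k=\lfloor\eta^{-1/320}\rfloor,\qquad p=1/k,\qquad\tau=\sqrt\eta,\qquad W=(\Lambda,B_{0,\tau},T_{B_{0,\tau}}).$$
The definition of $W$ and the first part of (7) give
$$H(W)=O(k^{-80})N,\qquad\mathbb E|L|-H(T_L|W)=O(k^{-80})N.\tag{10}$$
We write $\langle f_j\rangle=\frac2N\mathbb E\sum_{j\notin L}f_j$.

*1) Little information cannot predict $T_{L^c}$.* Let $V$ be any random variable, and let each $\hat T_j\in[-1,1]$ be a function of $(V,\Lambda)$. We claim that
$$\langle T_j\hat T_j\rangle\le4\iota^{1/4},\qquad\iota=\eta+I(T;V|\Lambda)/N.\tag{11}$$
This is trivial for $\iota>1/4$. Otherwise put $t=\sqrt\iota$ and $\mu_j=\mathbb E[T_j|V,\Lambda]$. Pinsker's inequality and subadditivity of entropy on $B_{0,t}$ give
$$\frac t2\,\mathbb E\sum_{j\notin L}\mu_j^2\le\frac N2\varphi(0,t)+I(T;V|\Lambda)\le\frac32\,\iota N,$$
where we used $\varphi(0,t)\le\varphi(t,t)\le t^2+\eta$. Cauchy–Schwarz yields (11).

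*2) Each bit outside $L$ is revealed by one coordinate of $L$.* For $E\subseteq L$ and $j\notin L$, define
$$m_j(E)=\mathbb E[T_j|W,T_E],\qquad g_j(E)=T_jm_j(E).$$
Partition $L$ at random into $E_1,\dots,E_k$, as in Lemma 7. Abbreviate $m_j=m_j(E_1)$, and put $\mu=\langle m_j^2\rangle=\langle g_j(E_1)\rangle$.

The power series of the binary entropy gives $1-h(\frac{1+z}2)\le z^2-\frac14z^2(1-z^2)$. By (4), convexity in $y$, and (7),
$$\mu-\tfrac14\langle m_j^2(1-m_j^2)\rangle\ge\partial_y\varphi(p,\tau)\ge\frac{\varphi(p,\tau)-\varphi(p,0)}\tau\ge p-2\tau.\tag{12}$$

Next, let $\tilde T$ be a conditionally independent copy of $T$, given $W$, the partition and $T_{E_1}$. Then $(\tilde T,\Lambda)$ has the law of $(T,\Lambda)$, and
$$\langle m_j(E_1)m_j(E_2)\rangle=\langle\tilde T_jm_j(E_2)\rangle .$$
Let $V$ consist of $W$, the partition and $T_{E_2}$. By (10),
$$I(\tilde T;V|\Lambda)\le H(W)+I(T_{E_1};T_{E_2}\mid W,E_1,\dots,E_k)=O(k^{-80})N .$$
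So (11), applied to $\tilde T$, bounds this correlation above by $O(k^{-20})$. Expanding the square gives
$$\Big\langle\Big(1-\sum_ag_j(E_a)\Big)^2\Big\rangle\le1-k\mu+O(k^{-18}).\tag{13}$$

Finally, $\langle(g_j(E_1)-g_j(E_1)^2)^2\rangle=\langle m_j^2(1-m_j^2)\rangle$. By (12) and (13), $\mu=O(p)$, and the quantity $\nu$ of Lemma 7, computed for each fixed $(T,W,j)$, has average $O(k^{-18})$. We obtain a map $\pi:L^c\to L$, depending on $(T,W)$, such that
$$\big\langle(g_j(E)-\mathbf 1[\pi(j)\in E])^2\big\rangle=O(k^{-6})\tag{14}$$
whenever $E$ is a $p$-random subset of $L$ given $(T,W)$.

*3) Few bits use popular coordinates.* Let $J=\{i:|\pi^{-1}(i)|>k\}$, so that $|J|\le pN$. Take a fresh $p$-random set $E\subseteq L$, and put
$$E'_a=(E\setminus J)\cup(E_a\cap J).$$
Each $E'_a$ is $p$-random given $(T,W)$. Let $\hat T_j$ be $\sum_am_j(E'_a)$, clipped to $[-1,1]$. Every element of $J$ lies in exactly one $E'_a$, so (14) gives
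$$\langle T_j\hat T_j\rangle\ge\langle\mathbf 1[\pi(j)\in J]\rangle-O(k^{-2}).$$
The estimate $\hat T$ is a function of $W$, $E$, the partition, $J$ and $T_{E\cup J}$. Given $\Lambda$, these carry at most $H(W)+(h(p)+2p)N=O(k^{-1/2})N$ bits about $T$. By (11),
$$\langle\mathbf 1[\pi(j)\in J]\rangle=O(k^{-1/8}).\tag{15}$$

*4) The copying relations have a short description.* Put $W'=(W,E,T_E)$, which has entropy $O(k^{-1/2})N$. Call $i\in L\setminus E$ *biased* if $|\mathbb E[T_i|W']|>p$. By (10) and Pinsker's inequality, the expected number of biased coordinates is $O(k^{-78})N$.

We discard the following $j\notin L$.

- Those with $\pi(j)\in J\cup E$. Their expected fraction is $O(k^{-1/8})$, by (15).
- Those with $\pi(j)$ biased and outside $J$. Their expected fraction is $O(k^{-77})$.
- Those with $|m_j(E)|>p^{1/4}$. Their expected fraction is $O(k^{-1/2})$, since $\mu=O(p)$.
- Those with $g_j(E\cup\{\pi(j)\})<1-p$. Their expected fraction is $O(k^{-3})$, by (14) conditioned on $\pi(j)\in E$.

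For a remaining $j$, let $i=\pi(j)$, and let $z$ be the realized value of $T_i$. For this fixed $i$ and the realized value of $W'$, the identity
$$\mathbb E[T_j|W']+z\,\mathbb E[T_iT_j|W']=2\Pr[T_i=z|W']\;\mathbb E[T_j|W',T_i=z]$$
gives $|\mathbb E[T_iT_j|W']|\ge(1-p)^2-p^{1/4}$.

For every $j\notin L$, let $\pi'(j)$ maximize $|\mathbb E[T_iT_j|W']|$ over $i\in L$. The map $\pi'$ is a function of $W'$. Moreover, $W'$ predicts the products $T_jT_{\pi'(j)}$ with $O(k^{-1/8})N$ expected errors. Append the set of errors to $W'$ to obtain $W''$. Then $H(W'')=O(k^{-1/16})N$, and $W''$ determines $\pi'$ and all these products exactly.

*5) The map $\pi'$ is almost injective.* Let $l_i=|\pi'^{-1}(i)|$. Given $W''$, the $l_i+1$ coordinates of $\{i\}\cup\pi'^{-1}(i)$ carry at most one bit. When each is revealed with probability $1/2$, their expected entropy deficit is at least
$$\frac{l_i-1}2+2^{-l_i-1}\ge\frac{l_i}4+\frac{(l_i-1)^+}8 .$$
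By (7), the total deficit is at most
$$\frac N2\varphi(\tfrac12,\tfrac12)+H(W'')\le\frac N8+O(k^{-1/16})N .$$
Since $\sum_il_i=|L^c|\ge N/2-\eta N$, we conclude that $\mathbb E\sum_i(l_i-1)^+=O(k^{-1/16})N$.

Match each $i$ with $l_i\ge1$ to its smallest preimage, and attach the true sign. The resulting matching $Q$ is a function of $W''$, and it leaves $O(k^{-1/16})N$ coordinates unmatched on average. ∎
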